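\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\def\bra#1{\langle{#1}|}
\def\ket#1{|{#1}\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}

\begin{document}

\title{The fidelity divergence rate of finite-memory quantum processes is complete for one-clean-qubit computation under quasi-polynomial reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fidelity divergence rate measures how quickly the outputs of two processes become distinguishable. For unifilar hidden Markov models it follows from an eigenvalue of a small matrix, but no such formula is known in general. In this Letter, we determine its complexity, up to quasi-polynomial overhead, for stationary quantum processes with finite memory and rational Kraus operators. A classical computer aided by a one-clean-qubit (DQC1) device can estimate the rate to additive error $\varepsilon$ in time $N^{O(\log N)}$, where $N$ is the input length plus $1/\varepsilon$. Conversely, the rate is DQC1-hard under polynomial-time reductions. It therefore has a classical quasi-polynomial algorithm if and only if one-clean-qubit computation does. The upper bound rests on an algorithm, in the same model and time, for estimating to relative error the trace norm of any rational matrix product operator, of any bond dimension.
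\end{abstract}

\maketitle

How long must we watch two quantum sources before we can tell which is which? What kind of computer is needed to work this out in advance? These questions arise when a compressed model is compared with its target~\cite{Sundar}, or when correlated noise is to be diagnosed~\cite{Zonnios}. Yang, Binder, Gu and Elliott proposed to address the first with divergence rates~\cite{Yang}. Their fidelity divergence rate (FDR) controls the error of the best possible test, and they gave an efficient formula for it when both processes are presented as unifilar hidden Markov models (HMMs).

Beyond this case, most work concerns sequences of finite length. For classical models, including HMMs, the total variation distance can be approximated in polynomial time by repeatedly replacing the set of sequences with a small weighted sample~\cite{BCFM}. The corresponding dimension reduction fails for the trace norm~\cite{RegevVidick}. For quantum outputs there are methods for subsystems separated off by few bonds~\cite{Hauru} and for product states~\cite{He}. There are also variational bounds~\cite{LiuZou} and truncation schemes~\cite{August,LeeMoon}, which are not known to reach a prescribed accuracy efficiently on all inputs. General quantum algorithms have a cost polynomial in the rank~\cite{Wang}, which here grows exponentially with the length. For outputs of arbitrary circuits, deciding whether two states are close or far is complete for quantum statistical zero knowledge~\cite{Watrous}.

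In this Letter, we show that the FDR of finite-memory processes is equivalent, up to quasi-polynomial overhead, to a very weak form of quantum computation: that with a single clean qubit~\cite{KL}. The memory dimension is part of the input, and we assume neither mixing nor unifilarity. We obtain the upper bound from an algorithm for the trace norm of matrix product operators (MPOs), and then give a family of examples that establishes the converse.

A \emph{finite-memory quantum process} $\mathcal P$, or finitely correlated state~\cite{FNW}, consists of $n\times n$ matrices $V_{xj}$ and a density matrix $\pi$ such that
\begin{equation}
\sum_{x,j}V_{xj}^\dagger V_{xj}=I,\qquad \sum_{x,j}V_{xj}\pi V_{xj}^\dagger=\pi .
\end{equation}
Here $x$ labels a basis of the $d$-dimensional system emitted at each step, and $j$ a basis of a discarded environment. Write $V_{\mathbf{xj}}=V_{x_Lj_L}\cdots V_{x_1j_1}$. The state of $L$ consecutive outputs is
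\begin{equation}
\bra{\mathbf x}P_L\ket{\mathbf x'}=\sum_{\mathbf j}\tr\big(V_{\mathbf{xj}}\,\pi\,V_{\mathbf x'\mathbf j}^\dagger\big).
\end{equation}
Stationary HMMs are a special case, with $P_L$ diagonal. Given a second process $\mathcal Q$ with the same $d$, the FDR is
\begin{equation}\label{eq:fdr}
R_F(\mathcal P,\mathcal Q)=-\lim_{L\to\infty}\frac1{2L}\log F(P_L,Q_L),
\end{equation}
where $F(P,Q)=\|\sqrt P\sqrt Q\|_1$ and logarithms are binary. With equal priors, the least probability of confusing the processes lies between $F^2/4$ and $F/2$~\cite{FvdG}. Thus $R_F$ fixes its exponential decay within a factor of two.

We compare two tasks. In each, the \emph{size} $N$ of an instance is its length in bits plus $1/\varepsilon$. A number is called rational if it lies in $\mathbb Q(i)$.
\begin{enumerate}
\item \textsc{Rate}: given two finite-memory processes with rational $V_{xj}$ and $\pi$, output $R_F$ within additive error $\varepsilon$, or report correctly that it is infinite.
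\item \textsc{Trace}: given a circuit $U$ of two-qubit gates on $q$ qubits, output $2^{-q}\tr U$ within additive error $\varepsilon$.
\end{enumerate}
\textsc{Trace} is the standard complete problem for the model DQC1, in which one qubit starts pure and all others are maximally mixed~\cite{KL,ShorJordan}. This model is believed to be stronger than classical computation and weaker than universal quantum computation. When an algorithm calls a subroutine, we charge it the size of the instance submitted.

\begin{thm}\label{thm:main}
The limit~\eqref{eq:fdr} exists in $[0,\infty]$ for all finite-memory quantum processes. Moreover:

(a) A randomised classical algorithm with calls to \textsc{Trace} solves \textsc{Rate}, with probability at least $2/3$, in time $N^{O(\log N)}$.

(b) A deterministic algorithm with calls to \textsc{Rate} solves \textsc{Trace} in polynomial time. It uses only ergodic processes with $d=4$, whose memory dimension is polynomial in $N$.
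\end{thm}

Since quasi-polynomial functions are closed under composition, we obtain the following.

\begin{col}
\textsc{Rate} has a randomised classical algorithm running in time $2^{(\log N)^{O(1)}}$ if and only if \textsc{Trace} has one.
\end{col}

Part (a) comes from a statement about tensor networks. An MPO on $L\ge2$ sites is an operator
\begin{equation}
M=\sum_{\alpha_1,\dots,\alpha_{L-1}}A_1^{\alpha_1}\otimes A_2^{\alpha_1\alpha_2}\otimes\dots\otimes A_L^{\alpha_{L-1}} ,
\end{equation}
given by listing the matrices $A$. It need not be positive, Hermitian or translation invariant.

\begin{thm}\label{thm:mpo}
Let $M$ be an MPO with rational entries, let $0<\varepsilon<1$, and let $N$ be the input length plus $1/\varepsilon$. A randomised classical algorithm with calls to \textsc{Trace} estimates $\|M\|_1$ within a factor $1\pm\varepsilon$, with probability at least $2/3$, in time $N^{O(\log L)}$.
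\end{thm}

\begin{col}\label{col:finite}
For rational finite-memory processes, $F(P_L,Q_L)$ and $\|P_L-Q_L\|_1$ can be estimated within a factor $1\pm\varepsilon$ in the same model, in time $(NL)^{O(\log L)}$.
\end{col}

The error is relative, even when these quantities are exponentially small. To pass to the rate, we show that sequences of polynomial length always suffice.

\begin{lem}\label{lem:length}
Given an instance of \textsc{Rate}, one can decide in polynomial time whether $R_F=\infty$. If not, one can write down in polynomial time a length $L=N^{O(1)}$ and MPOs $M_1,M_2,\dots$ on $L$ sites with
\begin{equation}
\Big|R_F+\frac1{2L}\log\sum_u\|M_u\|_1\Big|\le\frac\varepsilon2 .
\end{equation}
\end{lem}

Full proofs are in the Supplementary Information. Here we explain the idea behind Theorem~\ref{thm:mpo}. There are two obstacles. The singular values that contribute to $\|M\|_1$ can differ by exponentially large factors. Their singular vectors can also span an exponentially small fraction of the Hilbert space, which a maximally mixed register essentially never visits.

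The two obstacles are linked, because an operator of unit trace norm has at most $2^t$ singular values above $2^{-t}$. We therefore store the singular vectors of weight about $2^{-t}$ in strings of about $t$ qubits, as in variable-length Schumacher coding~\cite{Schumacher}, and we compute without ever decoding them. A maximally mixed register of about $t$ qubits then sees this part of the spectrum. The weights $2^{-t}$ on strings of length $t$ are essentially those of the embezzling state~\cite{vDH}, and they reproduce themselves under tensor products up to a polynomial factor.

We merge the sites along a binary tree, as is done for classical distances in Ref.~\cite{BCFM} and for matrix product unitaries in Ref.~\cite{STC}. Each merger squares the slack in the code. The key step, Lemma~\ref{lem:repack}, resets the slack to a fixed polynomial by filtering each scale and hashing it into a shorter register. One level of the tree costs a factor $N^{O(1)}$ in time and $O(\log N)$ clean qubits. The resulting $O(\log L\log N)$ clean qubits can be traded for precision in \textsc{Trace}.

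We now illustrate why the converse holds. Let $U$ be a unitary in dimension $\Delta$, with eigenphases $\phi_j$, and let $z=e^{i\theta}$. Consider the states
\begin{equation}\label{eq:omega}
\omega=\frac1{2\Delta}\begin{pmatrix}I&I\\I&I\end{pmatrix},\qquad
\omega_z=\frac1{2\Delta}\begin{pmatrix}I&\bar zU^\dagger\\ zU&I\end{pmatrix}.
\end{equation}
Their fidelity is
\begin{equation}\label{eq:cos}
F(\omega,\omega_z)=\frac{\|I+zU\|_1}{2\Delta}=\frac1\Delta\sum_j\Big|\cos\frac{\theta+\phi_j}2\Big| .
\end{equation}
The absolute value has a corner, so the Fourier coefficients in $\theta$ decay only quadratically, and the $\tau$th of them is proportional to $\tr U^\tau$. If $U$ applies one gate of a circuit, selected by a clock, a source with a small memory can emit $\omega_z$. Yet $U^\tau$ runs the entire circuit. Clocks and traces of powers are familiar tools in hardness proofs~\cite{JW,CadeMontanaro}. Supplementary Information E turns this example into a proof of Theorem~\ref{thm:main}(b).

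To summarise, estimating the FDR of finite-memory quantum processes is the same problem as one-clean-qubit computation, up to quasi-polynomial overhead. In particular, it is not hard for universal quantum computation unless the latter can be simulated with one clean qubit in quasi-polynomial time. We have not shown that the overhead can be made polynomial. Nor do our results cover processes that accept inputs, where the observer may act adaptively~\cite{Zonnios}.

Theorem~\ref{thm:mpo} also applies outside the study of processes. For example, it estimates the logarithmic negativity of a matrix product density operator across any bipartition of its sites, since partial transposition preserves the MPO form.

\clearpage
\widetext
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}\textbf{\large Supplementary Information}\end{center}

We first (A) set up circuits of small width and the operators they describe, and (B) show how to measure and compress such operators. We then prove (C) Theorem~\ref{thm:mpo}, (D) Lemma~\ref{lem:length}, Corollary~\ref{col:finite} and Theorem~\ref{thm:main}(a), and (E) Theorem~\ref{thm:main}(b). The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We assume, as we may, that $N$ exceeds an absolute constant.

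\section{A: Circuits of small width and packed operators}

Let $Y$ map $t$ qubits to $s$ qubits. A circuit $U$ on $W$ qubits \emph{encodes} $Y$ with \emph{scale} $\alpha$ if
\begin{equation}
Y=\alpha\,\big(I\otimes\bra0^{\otimes(W-s)}\big)\,U\,\big(I\otimes\ket0^{\otimes(W-t)}\big).
\end{equation}
We call $W$ the \emph{width} and the number of two-qubit gates the \emph{size}. Encodings are exact. The entries of our gates can be computed efficiently to any precision, and are rounded only when a circuit is submitted to \textsc{Trace}. The inverse circuit encodes $Y^\dagger$. The next lemma collects known constructions, keeping track of width.

\begin{lem}\label{lem:tools}
Let $Y_1,\dots,Y_k$ have encodings of scales $\alpha_j$, width at most $W$ and size at most $T\ge1$.

(i) The sum $\sum_jc_jY_j$ and the product $Y_k\cdots Y_1$, when defined, have encodings of scales $\sum_j|c_j|\alpha_j$ and $\prod_j\alpha_j$, width $W+O(\log 2k)$ and size $\poly(k,W)\,T$.

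(ii) Let $Y_1$ be Hermitian, let $g:\mathbb R\to[-\beta,\beta]$ be $\Lambda$-Lipschitz and efficiently computable, and let $0<\xi\le\beta$. Some operator within $\xi$ of $g(Y_1)$ in operator norm has an encoding of scale $4\beta$, width $W+O(1)$ and size $\poly(W,\alpha_1\Lambda/\xi)\,T$.

All these circuits can be written down efficiently.
\end{lem}

\begin{proof}
Multiply controlled gates on $W$ qubits need $O(W^2)$ two-qubit gates and no ancillas~\cite{Barenco}. Sums are linear combinations of unitaries, with an index register of $\lceil\log k\rceil$ qubits~\cite{GSLW}. For products we use the counter of Ref.~\cite{LowWiebe}. Run all factors on the same $W$ qubits. After each, increment a counter of $\lceil\log(k+1)\rceil$ qubits unless the qubits required to be zero are zero. The branch in which the counter ends at zero carries the product.

For (ii), Jackson's theorem gives a real polynomial $p$ of degree $O(1+\alpha_1\Lambda/\xi)$ within $\xi/2$ of $g(\alpha_1x)$ on $[-1,1]$. There $|p/4\beta|\le1/2$. By Ref.~\cite{GSLW}, a real polynomial of degree $\nu$ bounded by $1/2$ on $[-1,1]$ can be applied to $Y_1/\alpha_1$ with scale one, two extra qubits and $O(\nu)$ uses of the encoding. The circuit is computable to error $\xi'$ in time $\poly(\nu,\log(1/\xi'))$. Take $\xi'=\xi/8\beta$.
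\end{proof}

Appending or projecting out qubits in a basis state has scale one. So (i) also lets us assemble block matrices and extract their blocks. In particular, we can encode the Hermitian dilation $\mathbb D(Y)=\left(\begin{smallmatrix}0&Y^\dagger\\Y&0\end{smallmatrix}\right)$.

Let $\K_m=\bigoplus_{t=0}^m(\mathbb C^2)^{\otimes t}$ be the span of the binary strings of length at most $m$. We place it inside any register of more than $m$ qubits through $x\mapsto0\cdots01x$, and extend operators by zero. For $Z$ on $\K_m$, let $Z_{st}$ be its block from length $t$ to length $s$.

We say that $Z$ is \emph{$(K,a,T)$-packed}, where $K\ge1$, if for all $s,t$ we hold an encoding of $Z_{st}$ with
\begin{equation}
\text{scale}\le K\,2^{-(s+t)/2},\qquad \text{width}\le\max(s,t)+a,\qquad\text{size}\le T .
\end{equation}
We call $K$ the \emph{slack}. Since $Z_{st}$ has rank at most $2^{\min(s,t)}$,
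\begin{equation}\label{eq:hs}
\|Z_{st}\|_2^2\le K^2\,2^{-\max(s,t)} .
\end{equation}

In Sections A and B, the parameters $m,K,a$, the number of operators, and all inverse accuracies are at most $N^{O(1)}$. A construction is \emph{economical} if it turns $(a,T)$ into $(a+O(\log N),N^{O(1)}T)$ and its circuits can be written down efficiently. By Lemma~\ref{lem:tools}(i), linear combinations with coefficients of size $N^{O(1)}$ are economical and keep the slack at $N^{O(1)}$.

\begin{lem}\label{lem:tensor}
Let $Z$ on $\K_m$ and $Z'$ on $\K_{m'}$ be $(K,a,T)$-packed, and let $b=\lceil\log(m+1)\rceil$. After conjugation by an isometry $\K_m\otimes\K_{m'}\to\K_{m+m'+b}$ that depends only on $m$ and $m'$, the operator $Z\otimes Z'$ can be packed economically with slack $2(m+1)^3K^2$.
\end{lem}

\begin{proof}
Send the pair of strings $(x,y)$ to the concatenation of $|x|$, written in $b$ bits, with $x$ and $y$. The block $(s,t)$ of the image is a sum of at most $(m+1)^2$ terms
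$\ket{s_1}\bra{t_1}\otimes Z_{s_1t_1}\otimes Z'_{s_2t_2}$, where $s=b+s_1+s_2$ and $t=b+t_1+t_2$. Each has scale at most $2^bK^22^{-(s+t)/2}$.

Treat such a term as a product. If $s_1\le t_1$, apply $Z_{s_1t_1}$ first, and otherwise apply it last. Each factor then has width at most $\max(s,t)+a+O(1)$, and Lemma~\ref{lem:tools}(i) applies.
\end{proof}

\section{B: Measuring and repacking}

Put $\varphi(x)=\cos(\frac\pi2\log x)$ for $1/2\le x\le2$, and $\varphi(x)=0$ otherwise. Let $f_t=\varphi$ for $0\le t<m$. Let $f_m$ equal $1$ on $[0,1]$ and $\varphi$ on $[1,\infty)$. Then $\sum_{t=0}^mf_t(2^tx)^2=1$ for $0\le x\le1$.

Let $Z_1,\dots,Z_r$ be $(K,a,T)$-packed operators on $\K_m$ with $\sum_i\|Z_i\|_1\le1$. Define
\begin{equation}
\rho=\Big(\sum_iZ_i^\dagger Z_i\Big)^{1/2},\qquad \Phi_t=f_t(2^t\rho).
\end{equation}
A \emph{factor of level $t$} is any of the operators $\Phi_t$, $2^t\rho\Phi_t$ and $2^t\Phi_tZ_i^\dagger$.

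Factors depend on strings of all lengths, so we localise them. Fix an integer $w\ge1$, and let $\Theta_t$ project onto the strings with lengths in $[t-w,t+w]$. For a factor $Y$ of level $t$, let $\tilde Y$ be the same operator computed from the family $\Theta_tZ_i\Theta_t$.

\begin{lem}\label{lem:window}
We have $\sum_t\Phi_t^2=I$, and every factor $Y$ of level $t$ has the following properties.

(i) The ranges of $Y$ and $\tilde Y$ lie in those of $\Phi_t$ and $\tilde\Phi_t$ respectively, which have dimension at most $2^{t+1}$. Both $Y$ and $\tilde Y$ have operator norm at most $2$ and Hilbert--Schmidt norm at most $3\cdot2^{t/2}$.

(ii) $\|Y-\tilde Y\|_2\le c\sqrt r\,(m+1)K\,2^{(t-w)/2}$, where $c$ is an absolute constant.

(iii) $\tilde Y$ is supported on $\K_{t+w}$ on both sides. If $2^w,1/\xi\le N^{O(1)}$, then an operator on $t+w+1$ qubits within $\xi$ of $\tilde Y$ has an encoding of scale $N^{O(1)}$, width $t+a+O(\log N)$ and size $N^{O(1)}T$.
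\end{lem}

\begin{proof}
Let $C$ be the column with entries $Z_i$. Then $\rho=|C|$ and $\tr\rho=\|C\|_1\le1$. This gives $\sum_t\Phi_t^2=I$.

(i) At most $2^{t+1}$ eigenvalues of $\rho$ exceed $2^{-t-1}$, which bounds the rank for $t<m$. For $t=m$ use $\dim\K_m<2^{m+1}$. Since $Z_i^\dagger Z_i\le\rho^2$, we have $\|Z_i\Phi_t\|\le\|\rho\Phi_t\|\le2^{1-t}$. The norm bounds follow. Compression by $\Theta_t$ does not increase trace norms, so the same argument covers $\tilde Y$.

(ii) Each factor is a block of $g(H)$, where $H=2^t\mathbb D(C)$ and $g(x)$ is one of $f_t(|x|)$, $|x|f_t(|x|)$ and $xf_t(|x|)$. These functions are uniformly Lipschitz and vanish outside $[-2,2]$. Hence $|g(x)-g(y)|\le c_0|(x+i)^{-1}-(y+i)^{-1}|$ on $\mathbb R$, with $c_0$ absolute. Expanding in the eigenbases of two Hermitian matrices $H,H'$, and then using the resolvent identity, gives
\begin{equation}\label{eq:stab}
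\|g(H)-g(H')\|_2\le c_0\big\|(H+i)^{-1}-(H'+i)^{-1}\big\|_2\le c_0\min\Big\{\|H-H'\|_2,\ 2\sqrt{\operatorname{rank}(H-H')}\Big\}.
\end{equation}
First delete the strings longer than $t+w$. By~\eqref{eq:hs}, this changes $H$ by a matrix of squared Hilbert--Schmidt norm at most $2r(m+1)^2K^22^{t-w}$. Then delete the strings shorter than $t-w$. There are fewer than $2^{t-w}$ of them, so this change has rank at most $4r2^{t-w}$. Apply~\eqref{eq:stab} to each step.

(iii) For $t<m$ the claim about the support follows from $f_t(0)=0$, and for $t=m$ it is trivial. Each $2^t\Theta_tZ_i\Theta_t$ is a sum of at most $(m+1)^2$ blocks, of scale at most $2^wK$ and width at most $t+w+a$. Assemble the dilation of their column, apply $g$ by Lemma~\ref{lem:tools}(ii), extract the required block, and project onto $\K_{\min(m,t+w)}$.
\end{proof}

\begin{lem}\label{lem:measure}
Let $Z$ be $(K,a,T)$-packed with $\|Z\|_1\le1$. Then $\|Z\|_1$ can be estimated within additive error $\delta$ by $O(m+1)$ calls to \textsc{Trace}, on circuits of size $N^{O(1)}T$ and with accuracy $2^{-a}N^{-O(1)}$.
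\end{lem}

\begin{proof}
Use Lemma~\ref{lem:window} with $r=1$, and put $Y_t=2^t\rho\Phi_t$. Then
\begin{equation}
\|Z\|_1=\tr\rho=\sum_{t=0}^m2^{-t}\tr(Y_t\Phi_t).
\end{equation}
Let $\zeta=\delta/8(m+1)$. Choose $w=O(\log N)$ so that the bound in Lemma~\ref{lem:window}(ii) is at most $\zeta2^{t/2}$. By the Cauchy--Schwarz inequality, replacing $Y_t\Phi_t$ by $\tilde Y_t\tilde\Phi_t$ changes a term by at most $6\zeta$. Replacing this in turn by an encoded operator within $\zeta2^{-w-1}$ of it changes the term by at most $\zeta$.

Let that encoding be $U$, with scale $\alpha=N^{O(1)}$ and width $W\le t+a+O(\log N)$. Let $\Pi$ project its ancillas onto zero. The encoded operator has trace
$\alpha\tr(\Pi U)=\frac\alpha2\big[\tr U+\tr((2\Pi-I)U)\big]$.
Two calls to \textsc{Trace} with accuracy $\zeta2^{t-W}/\alpha$ determine the term within a further $\zeta$.
\end{proof}

The point of the next lemma is that the new slack does not depend on the old one.

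\begin{lem}[Repacking]\label{lem:repack}
Let $Z_1,\dots,Z_r$ on $\K_m$ be $(K,a,T)$-packed with $\sum_i\|Z_i\|_1\le1/2$, and let $0<\delta<1$. Put
\begin{equation}
\zeta=\frac{\delta}{81(m+1)^2},\qquad k=\Big\lceil\log\frac{4(m+1)}{\delta\zeta^2}\Big\rceil .
\end{equation}
An economical randomised construction gives packed operators $Z'_1,\dots,Z'_r$ on $\K_{m+k}$ with slack $2^{k+3}$. With probability at least $1-\delta$, there is an isometry $J:\K_m\to\K_{m+k}$ such that $\|Z'_i-JZ_iJ^\dagger\|_1\le\delta$ for all $i$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:window} to the family consisting of all $Z_i$ and all $Z_i^\dagger$. Choose $w=O(\log N)$, with $w\ge k$, so that
\begin{equation}\label{eq:e1}
\|Y-\tilde Y\|_2\le\zeta2^{t/2}
\end{equation}
for every factor $Y$ of level $t$.

\emph{Hashing.} This step is the usual second-moment argument of decoupling~\cite{ADHW}. For each $t\le m$, draw a uniformly random Clifford circuit $U_t$ on $t+w+1$ qubits. Such circuits can be sampled efficiently, need no ancillas, and form a unitary $2$-design~\cite{DLT}. Define a map to $t+k$ qubits by
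\begin{equation}
G_t=2^{(w+1-k)/2}\big(I\otimes\bra0^{\otimes(w+1-k)}\big)U_t .
\end{equation}
Write $u=2^{t+w+1}$, $v=2^{t+k}$ and $B=G_t^\dagger G_t-I$. Then $\tr B=0$ and $\tr B^2=u^2/v-u$. The design property gives $\mathbb E[B\otimes B]=\frac{\tr B^2}{u^2-1}(\mathrm{SWAP}-I/u)$. Let $\Pi_t$ project onto the range of $\tilde\Phi_t$, and let $p\le2^{t+1}$ be its rank. Then
\begin{equation}
\mathbb E\|\Pi_tB\Pi_t\|_2^2=\frac{u^2/v-u}{u^2-1}\Big(p^2-\frac pu\Big)\le\frac{p^2}v\le2^{t+2-k}.
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\Pi_tB\Pi_t\|_2\le\zeta2^{t/2}$ for every $t$. Assume this holds.

Let $\hat G_t$ be an isometry from the range of $\Pi_t$ to $t+k$ qubits, given by a polar decomposition of $G_t$ on that range. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
\begin{equation}\label{eq:e2}
\|(G_t-\hat G_t)\Pi_t\|_2\le\zeta2^{t/2}.
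\end{equation}
Extend $\hat G_t$ isometrically to the sum of the ranges of $\tilde\Phi_t$ and $\Phi_t$. This is possible because the sum has dimension at most $2^{t+2}\le2^{t+k}$. Let $J$ have component $\hat G_t\Phi_t$ in the strings of length $t+k$. Then $J^\dagger J=\sum_t\Phi_t^2=I$. The maps $\hat G_t$ and $J$ are used only in the analysis.

\emph{Approximating the factors.} Let $Y$ be a factor of level $t$. Take the operator supplied by Lemma~\ref{lem:window}(iii) with $\xi=\zeta2^{-(w+1)/2}$, multiply it on the left by $G_t$, and call the result $Y^\circ$. As $\|G_t\|_2^2=u$, we have $\|Y^\circ-G_t\tilde Y\|_2\le\zeta2^{t/2}$. Combining this with~\eqref{eq:e1}, \eqref{eq:e2} and $\|\tilde Y\|\le2$ gives
\begin{equation}\label{eq:e3}
\|Y^\circ-\hat G_tY\|_2\le4\zeta2^{t/2},\qquad\|Y^\circ\|_2\le7\cdot2^{t/2}.
\end{equation}

\emph{Approximating the blocks.} Fix $i,s,t$. The block of $JZ_iJ^\dagger$ from length $t+k$ to length $s+k$ is
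\begin{equation}
\hat G_s\Phi_sZ_i\Phi_t\hat G_t^\dagger=2^{-\max(s,t)}X,\qquad X=(\hat G_sY_1)(\hat G_tY_2)^\dagger .
\end{equation}
Here $(Y_1,Y_2)=(2^s\Phi_sZ_i,\ \Phi_t)$ if $s\ge t$, and $(Y_1,Y_2)=(\Phi_s,\ 2^t\Phi_tZ_i^\dagger)$ otherwise. These are factors of levels $s$ and $t$, and $\|X\|\le2$. Put $X^\circ=Y_1^\circ(Y_2^\circ)^\dagger$. By~\eqref{eq:e3} and H\"older's inequality,
\begin{equation}
\|X^\circ-X\|_1\le(4\cdot7+3\cdot4)\,\zeta2^{(s+t)/2}=40\,\zeta2^{(s+t)/2}.
\end{equation}
The operator $X^\circ$ has an encoding of scale $N^{O(1)}$ and width $\max(s,t)+a+O(\log N)$.

\emph{Resetting the scale.} Lower to $2$ every singular value of $X^\circ$ that exceeds $2$. Since $\|X\|\le2$, Mirsky's inequality~\cite{Bhatia} bounds the change in trace norm by
\begin{equation}
\sum_j\big(\sigma_j(X^\circ)-2\big)_+\le\sum_j|\sigma_j(X^\circ)-\sigma_j(X)|\le\|X^\circ-X\|_1 .
\end{equation}
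The resulting operator is a block of $g(\mathbb D(X^\circ))$, with $g(x)=\max(-2,\min(x,2))$. Lemma~\ref{lem:tools}(ii) encodes, with scale $8$, an operator $X'$ within $\zeta2^{-k}$ of it. This last error has rank at most $2^{\min(s,t)+k}$, so $\|X'-X\|_1\le81\zeta2^{(s+t)/2}$.

Define the block $(s+k,t+k)$ of $Z'_i$ to be $2^{-\max(s,t)}X'$, and set the blocks involving lengths below $k$ to zero. Each of the $(m+1)^2$ blocks is in error by at most $81\zeta$, for a total of $\delta$. Its scale is $8\cdot2^{-\max(s,t)}\le2^{k+3}2^{-(s+t+2k)/2}$, as required. We applied Lemma~\ref{lem:tools} a bounded number of times in succession, with polynomially bounded parameters, so the construction is economical.
\end{proof}

\section{C: Proof of Theorem 2}

Repacking commits an additive error, while the rest of the network may form combinations of the $Z_i$ that nearly cancel. We prevent this by choosing a well-conditioned basis. Call a family $Z_1,\dots,Z_r$ \emph{$\kappa$-conditioned} if
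\begin{equation}
\|Z_i\|_1\le1\qquad\text{and}\qquad|c_i|\le\kappa\Big\|\sum_jc_jZ_j\Big\|_1\quad\text{for all $i$ and all $c\in\mathbb C^r$}.
\end{equation}
By the Hahn--Banach theorem, each coordinate functional is then of the form $\tr(\Omega\,\cdot)$ with $\|\Omega\|\le\kappa$. Partial traces do not increase the trace norm. Hence, for arbitrary operators $R_j$ on another space,
\begin{equation}\label{eq:slice}
\|R_i\|_1\le\kappa\Big\|\sum_jZ_j\otimes R_j\Big\|_1 .
\end{equation}
In particular, the tensor products of two $\kappa$-conditioned families form a $\kappa^2$-conditioned family.

\begin{lem}\label{lem:basis}
Suppose we have $N^{O(1)}$ packed operators that form an $N^{O(1)}$-conditioned family, and a subspace $E$ of their span given by rational coefficient vectors. With $N^{O(1)}$ uses of Lemma~\ref{lem:measure} and polynomial further time, we can find a $3$-conditioned basis of $E$ with probability at least $1-N^{-2}$.
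\end{lem}

\begin{proof}
We use the following result of Lee, Sidford and Vempala~\cite{LSV}. Let a convex body in $\mathbb R^\nu$ contain the centred ball of radius $1/\kappa$ and lie in the unit ball. Given a unit vector $c$, one can find a point within $\gamma$ of the body whose inner product with $c$ is at least the maximum over the body minus $\gamma$. The algorithm takes polynomial time, fails with probability $O(\gamma)$, and needs only a membership test of precision $(\gamma/\nu\kappa)^{O(1)}$.

On $E$, the trace norm is within a factor $N^{O(1)}$ of the Euclidean norm of the coefficient vector. Lemma~\ref{lem:measure}, applied after rescaling, tests membership in the trace-norm unit ball to any inverse polynomial precision. Shrinking the output slightly, we can therefore find, for any linear functional on $E$, a point of the ball at which its modulus is at least $2/3$ of its norm.

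We now follow the barycentric spanner algorithm~\cite{AK}. Start from a rational orthogonal basis of $E$ whose vectors lie in the ball and have Euclidean length $N^{-O(1)}$. For each $i$, approximately maximise the $i$th coordinate functional over the ball. If a point with coordinate of modulus at least $2$ is found, substitute it for the $i$th basis vector and begin again. Each substitution at least doubles the modulus of the determinant. By Hadamard's inequality there are $O(\dim E\,\log N)$ substitutions. At termination, all coordinate functionals have norm at most $3$.
\end{proof}

\emph{The algorithm.} Pad the site matrices with zeros to make them square. Arrange the sites in a balanced binary tree, which has fewer than $2L$ nodes, and put $\delta=\varepsilon/(100LN^4)$.

We process the nodes from the leaves upwards, replacing each interval of sites by a single new site. Its tensor has one operator entry for each value of the two outer bond indices. These entries are known rational combinations of a $12N^2$-conditioned family of at most $N^2$ packed operators. A node is processed as follows.
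\begin{enumerate}
\item At a leaf, take the matrix units of the site, placed on strings of one length $O(\log N)$. They are $1$-conditioned, and packed with $K,T=N^{O(1)}$ and $a=O(1)$. At any other node, take the tensor products of the children's families, packed by Lemma~\ref{lem:tensor}, and contract the bond between the children. Neither operation changes the trace norm of the network.
\item Let $E$ be the span of the entries of the resulting tensor, and let $r=\dim E\le N^2$. If $r=0$, output zero. Otherwise find a $3$-conditioned basis by Lemma~\ref{lem:basis} and divide it by $2r$. The resulting $Z_1,\dots,Z_r$ are $6r$-conditioned and satisfy $\sum_i\|Z_i\|_1\le1/2$. Their coefficients in the family of step 1 are at most $N^{O(1)}$, so they are packed. Express the tensor in this basis by exact linear algebra.
\item Replace each $Z_i$ by the operator $Z_i'$ of Lemma~\ref{lem:repack}.
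\end{enumerate}
At the root, the network is a known multiple of one packed operator whose trace norm lies in $[1/12N^2,1]$. Estimate this norm to relative error $\varepsilon/2$ by Lemma~\ref{lem:measure}.

\emph{Correctness.} The total failure probability is at most $2L(\delta+N^{-2})<1/3$. Suppose that no step fails. Before step 3, the whole network equals $\sum_iZ_i\otimes R_i$, where the $R_i$ act on the other sites. By Lemma~\ref{lem:repack} and~\eqref{eq:slice},
\begin{equation}\label{eq:replace}
\Big\|\sum_i(Z_i'-JZ_iJ^\dagger)\otimes R_i\Big\|_1\le\delta\sum_i\|R_i\|_1\le6r^2\delta\,\Big\|\sum_iZ_i\otimes R_i\Big\|_1 .
\end{equation}
The isometry $J$ preserves trace norms. So step 3 changes the trace norm of the network by a factor $1\pm0.06\,\varepsilon/L$, and all nodes together change it by a factor $1\pm\varepsilon/4$. Taking the $R_i$ in~\eqref{eq:replace} to be scalars shows that the $Z'_i$ are $12N^2$-conditioned, as the next level requires. The output is thus within a factor $1\pm\varepsilon$ of $\|M\|_1$.

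\emph{Cost.} The maximal string length at a node is the sum of those of its children plus $O(\log N)$. By induction it is always $O(L\log N)\le N^2$. The slack $2^{k+3}$ after step 3 depends only on this length and on $\delta$, so it is bounded by one fixed power of $N$ at every node. All exponents implicit in Sections A and B are therefore absolute constants, the same at every level.

Each level adds $O(\log N)$ to $a$ and multiplies $T$ by $N^{O(1)}$. It also multiplies the bit length of the exact coefficients by at most $N^{O(1)}$. There are $O(\log L)$ levels, so $2^a$, $T$ and the bit lengths are all $N^{O(\log L)}$. By Lemma~\ref{lem:measure}, so is the total cost of the calls to \textsc{Trace}. This proves Theorem~\ref{thm:mpo}. \qed

\section{D: Proof of Lemma 1, Corollary 2, and Theorem 1(a)}

\emph{The fidelity as a trace norm.} Let $\pi=SS^\dagger$, and define $A$ by $\bra{\mathbf x}A\ket{\mathbf j,b,a}=(V_{\mathbf{xj}}S)_{ba}$. Then $P_L=AA^\dagger$. Define $A'$ in the same way from the data $V'_{xj},\pi'$ of $\mathcal Q$, whose memory has dimension $n'$. Polar decomposition gives
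\begin{equation}
F(P_L,Q_L)=\|A^\dagger A'\|_1 .
\end{equation}
The operator $A^\dagger A'$ is an MPO of bond dimension $D=nn'$, with two additional sites for the indices $a,b$.

A rational rectangular $S$ can be found in polynomial time. Indeed, Gaussian elimination writes $\pi$ as a combination of rational matrices $vv^\dagger$ with positive rational weights. A weight $y/y'$ equals $yy'/y'^2$, and each power $2^l$ in the binary expansion of $yy'$ equals $|(1+i)^l|^2$. Finally, $P_L-Q_L$ is a rational MPO of bond dimension $n^2+n'^2$. Theorem~\ref{thm:mpo} now gives Corollary~\ref{col:finite}.

\emph{Existence of the rate.} Let $\Pi$ and $\Pi'$ be the projectors onto the supports of $\pi$ and $\pi'$. They are rational when $\pi$ and $\pi'$ are. By stationarity, each $V_{xj}$ preserves the range of $\Pi$, and similarly for $\mathcal Q$. Define
\begin{equation}
\mathbb T_{jj'}=\sum_x\overline{V_{xj}\Pi}\otimes V'_{xj'}\Pi',\qquad
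E_L^{\beta\alpha}=\sum_{\mathbf j,\mathbf j'}\big(\mathbb T_{j_Lj'_L}\cdots\mathbb T_{j_1j'_1}\big)_{\beta\alpha}\ket{\mathbf j}\bra{\mathbf j'},\qquad
g_L=\sum_{\alpha,\beta=1}^D\|E_L^{\beta\alpha}\|_1 .
\end{equation}
Each $E_L^{\beta\alpha}$ is an MPO. These will be the operators $M_u$ of Lemma~\ref{lem:length}.

Take $S=\sqrt\pi=\Pi(\sqrt\pi+I-\Pi)$, where the last factor is invertible. Removing that factor from $A$, and its counterpart from $A'$, changes $\|A^\dagger A'\|_1$ by a factor bounded above and below independently of $L$. What remains is a block matrix that contains each $E_L^{\beta\alpha}$ once. Its trace norm lies between $g_L/D^2$ and $g_L$.

Since $E_{L+L'}^{\beta\alpha}=\sum_\gamma E_L^{\beta\gamma}\otimes E_{L'}^{\gamma\alpha}$, the sequence $g_L$ is submultiplicative. Hence
\begin{equation}
\lambda=\lim_Lg_L^{1/L}=\inf_Lg_L^{1/L}\quad\text{exists, and}\quad R_F=-\tfrac12\log\lambda .
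\end{equation}

\emph{Infinite rates.} Let $\chi$ be a common denominator of the entries of the $\mathbb T_{jj'}$. A nonzero $g_L$ is at least $\chi^{-L}$. So either $\lambda\ge1/\chi$, or all products of some length vanish and $\lambda=0$. The span of the ranges of the products of length $L$ decreases with $L$ and stabilises within $D$ steps. Linear algebra therefore decides in polynomial time which case holds.

\emph{Speed of convergence.} Suppose $\lambda>0$. We adapt the diagonal-scaling argument behind Bochi's inequality for the joint spectral radius~\cite{Bochi}; see also Ref.~\cite{Morris}. We claim that, for all positive integers $\ell$ and $h$,
\begin{equation}\label{eq:conv}
0\le\frac{\log g_{\ell h}}{\ell h}-\log\lambda\le\frac{1+4\log D}\ell+\frac Dh\log\frac{g_1}\lambda .
\end{equation}
Only the upper bound needs proof. Let $\mathcal S$ be the set of $D\times D$ matrices $\big(\tr(\Omega E_\ell^{\beta\alpha})\big)_{\beta\alpha}$ with $\|\Omega\|\le1$. A product of $k$ members of $\mathcal S$ is obtained by testing $E_{\ell k}$ against a tensor product of contractions, so its operator norm is at most $g_{\ell k}$. With $\mu=2\lambda^\ell$, the expression
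\begin{equation}
|v|=\sup\big\{\mu^{-k}\|S_k\cdots S_1v\|:\ k\ge0,\ S_i\in\mathcal S\big\}
\end{equation}
is therefore a finite norm on $\mathbb C^D$. Every member of $\mathcal S$ expands it by at most $\mu$.

Any norm on $\mathbb C^D$ is within a factor $D$ of a Hilbert norm. Write the latter as $(\sum_\alpha s_\alpha^2|v_\alpha|^2)^{1/2}$ in a suitable orthonormal basis. In this basis, every $S\in\mathcal S$ satisfies $|S_{\beta\alpha}|\le\min(g_\ell,D\mu s_\alpha/s_\beta)$. By duality, the entries $\hat E^{\beta\alpha}$ of $E_\ell$ in the same basis satisfy
\begin{equation}
\|\hat E^{\beta\alpha}\|_1\le\min\big(g_\ell,\ D\mu\,s_\alpha/s_\beta\big).
\end{equation}

Expand $E_{\ell h}$ as a sum over $D^{h+1}$ index paths of $h$ steps. Each path decomposes into cycles and a simple path of fewer than $D$ steps. Use the second bound on the cycles, where the ratios $s_\alpha/s_\beta$ cancel, and the first on the simple path. As $g_\ell\ge\lambda^\ell$, the path contributes at most $(D\mu)^h(g_\ell/\lambda^\ell)^D$. Returning to the original basis costs a factor $D$. Using $g_\ell\le g_1^\ell$, we find
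\begin{equation}
g_{\ell h}\le D^{h+2}\,(2D\lambda^\ell)^h\,(g_1/\lambda)^{\ell D},
\end{equation}
which implies~\eqref{eq:conv}.

Now $\log(g_1/\lambda)\le\log(g_1\chi)\le N^{O(1)}$. Taking $\ell$ and $h$ to be suitable fixed powers of $N$ makes the right side of~\eqref{eq:conv} at most $\varepsilon$. This proves Lemma~\ref{lem:length}, with $L=\ell h$.

To solve \textsc{Rate}, estimate each of the $D^2$ trace norms in $g_L$ to relative error $\min(\varepsilon,1)/4$ by Theorem~\ref{thm:mpo}, taking medians to reduce the failure probability. This determines $(\log g_L)/2L$ within $\varepsilon/2$ in time $N^{O(\log N)}$, and proves Theorem~\ref{thm:main}(a). \qed

\section{E: Proof of Theorem 1(b)}

Let $C=u_{\tau-1}\cdots u_0$ be a circuit on $q\ge2$ qubits. By inserting swaps and identities, we may assume that each gate acts on a neighbouring pair and that $\tau=2^c$. Rational unitaries are dense, and the Cayley transform produces them efficiently. So, at a cost of $\varepsilon/2$ in the normalised trace, we may also assume that the gates are rational.

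Add a clock of $c$ qubits and define
\begin{equation}
U=\sum_{t\in\mathbb Z_\tau}\ket{t+1}\bra t\otimes u_t,\qquad\Delta=\tau2^q .
\end{equation}
The operator $U^\tau$ is a direct sum of cyclic rotations of $C$, so $\Delta^{-1}\tr U^\tau=2^{-q}\tr C$.

The states~\eqref{eq:omega} are $\omega=AA^\dagger$ and $\omega_z=A'A'^\dagger$, where $A=\binom II/\sqrt{2\Delta}$ and $A'=\binom I{zU}/\sqrt{2\Delta}$. This gives~\eqref{eq:cos}. The Fourier series of $|\cos(\theta/2)|$ then yields
\begin{equation}\label{eq:fourier}
\frac1{2\pi}\int_0^{2\pi}F(\omega,\omega_{e^{i\theta}})\,e^{-i\tau\theta}\,d\theta=\frac{2(-1)^{\tau+1}}{\pi(4\tau^2-1)}\;\frac{\tr C}{2^q}.
\end{equation}
The integrand is $O(\tau)$-Lipschitz. It is therefore enough to estimate $F(\omega,\omega_z)$, within a small multiple of $\varepsilon/\tau^2$, at polynomially many rational points $z$ of the unit circle.

\emph{The sources.} We describe a source that emits one copy of $\omega_z$ every $p=q+c+1$ steps. Its memory holds a classical step counter, a flag qubit, the clock and one buffer qubit, for a total dimension $4p\tau$.
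\begin{enumerate}
\item At the start of a period, reset the flag to $(\ket0+z\ket1)/\sqrt2$, and the clock and buffer to the maximally mixed state. The buffer is data qubit $1$.
\item At step $j<q$, draw a maximally mixed data qubit $j+1$. Controlled on flag $1$ and clock value $t$, apply $u_t$ if it acts on the pair $(j,j+1)$. Emit qubit $j$ and keep qubit $j+1$ in the buffer.
\item At step $q$, emit qubit $q$ and increment the clock, controlled on the flag. In the remaining steps, emit the clock qubits and the flag. Emitted memory qubits are replaced by $\ket0$.
\end{enumerate}
Over one period these operations apply controlled-$U$, so the output is $\omega_z$. Each emitted qubit is accompanied by a classical bit that marks the last step of the period, which makes $d=4$.

Using the amplitude $(1+i)/2$ in place of $1/\sqrt2$ makes all Kraus operators rational. Averaging the memory over a period gives a rational stationary state. The resulting process $\mathcal Q_z$ is a sequence of independent identical blocks with a uniformly random offset, and is therefore ergodic. Let $\mathcal P$ be the same process with $z=1$ and with the gates and the increment omitted. Its blocks are copies of $\omega$.

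\emph{Their divergence rate.} For $L>2p$, the markers reveal the offset. Both output states are thus direct sums over offsets, with equal weights. Each summand is a product of whole blocks and at most two partial blocks. Fidelity is multiplicative and does not decrease under partial traces, so
\begin{equation}
F(\omega,\omega_z)^{L/p+2}\le F(P_L,(Q_z)_L)\le F(\omega,\omega_z)^{L/p-2}.
\end{equation}
Consequently $F(\omega,\omega_z)=2^{-2pR_F(\mathcal P,\mathcal Q_z)}$, including when the rate is infinite. A call to \textsc{Rate} with accuracy $\varepsilon'$ determines this fidelity within $2p\varepsilon'$, once negative estimates are replaced by zero. Taking $\varepsilon'$ to be a small multiple of $\varepsilon/p\tau^2$ and evaluating~\eqref{eq:fourier} by a Riemann sum solves \textsc{Trace} in polynomial time. \qed

\begin{thebibliography}{99}
\bibitem{Sundar} R. Sundar and T. J. Elliott, Quantum dimension reduction of hidden Markov models, arXiv:2601.16126.
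\bibitem{Zonnios} M. Zonnios and F. C. Binder, Distinguishing quantum processes with bounded coherent memory, arXiv:2606.19511.
\bibitem{Yang} C. Yang, F. C. Binder, M. Gu, and T. J. Elliott, Measures of distinguishability between stochastic processes, arXiv:1909.08366.
\bibitem{BCFM} A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel, Total variation distance estimation through domain reduction, arXiv:2609.18707.
\bibitem{RegevVidick} O. Regev and T. Vidick, Bounds on dimension reduction in the nuclear norm, in \emph{Geometric Aspects of Functional Analysis} (Springer, 2020).
\bibitem{Hauru} M. Hauru and G. Vidal, Uhlmann fidelities from tensor networks, arXiv:1807.01640.
\bibitem{He} K. He, D. Myrisiotis, J. Nie, and Z. Wan, Approximating the trace distance between product quantum states, arXiv:2608.01841.
\bibitem{LiuZou} Y. Liu and Y. Zou, Polynomial-time certification of fidelity for many-body mixed states and mixed-state universality classes, arXiv:2601.13333.
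\bibitem{August} M. August and M. C. Ba\~nuls, Efficient approximation for global functions of matrix product operators, arXiv:1804.03613.
\bibitem{LeeMoon} S. Lee and E.-G. Moon, Tensor-network algorithm for many-body trace norms, arXiv:2606.11882.
\bibitem{Wang} Q. Wang, J. Guan, J. Liu, Z. Zhang, and M. Ying, New quantum algorithms for computing quantum entropies and distances, arXiv:2203.13522.
\bibitem{Watrous} J. Watrous, Limits on the power of quantum statistical zero-knowledge, in \emph{Proc. FOCS} (2002).
\bibitem{KL} E. Knill and R. Laflamme, Phys. Rev. Lett. \textbf{81}, 5672 (1998).
\bibitem{FNW} M. Fannes, B. Nachtergaele, and R. F. Werner, Commun. Math. Phys. \textbf{144}, 443 (1992).
\bibitem{FvdG} C. A. Fuchs and J. van de Graaf, IEEE Trans. Inf. Theory \textbf{45}, 1216 (1999).
\bibitem{ShorJordan} P. W. Shor and S. P. Jordan, Quantum Inf. Comput. \textbf{8}, 681 (2008).
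\bibitem{Schumacher} B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{64}, 042304 (2001).
\bibitem{vDH} W. van Dam and P. Hayden, Phys. Rev. A \textbf{67}, 060302 (2003).
\bibitem{STC} G. Styliaris, R. Trivedi, and J. I. Cirac, Quantum circuit complexity of matrix-product unitaries, arXiv:2508.08160.
\bibitem{JW} D. Janzing and P. Wocjan, Theory Comput. \textbf{3}, 61 (2007).
\bibitem{CadeMontanaro} C. Cade and A. Montanaro, The quantum complexity of computing Schatten $p$-norms, in \emph{Proc. TQC} (2018).
\bibitem{Barenco} A. Barenco \emph{et al.}, Phys. Rev. A \textbf{52}, 3457 (1995).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, in \emph{Proc. STOC} (2019); arXiv:1806.01838.
\bibitem{LowWiebe} G. H. Low and N. Wiebe, Hamiltonian simulation in the interaction picture, arXiv:1805.00675.
\bibitem{ADHW} A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter, Proc. R. Soc. A \textbf{465}, 2537 (2009).
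\bibitem{DLT} D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{LSV} Y. T. Lee, A. Sidford, and S. S. Vempala, Efficient convex optimization with membership oracles, in \emph{Proc. COLT} (2018).
\bibitem{AK} B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. \textbf{74}, 97 (2008).
\bibitem{Bochi} J. Bochi, Linear Algebra Appl. \textbf{368}, 71 (2003).
\bibitem{Morris} I. D. Morris, Adv. Math. \textbf{302}, 280 (2016).
\end{thebibliography}

\end{document}
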